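# Convergence of Newton's method to the inverse function and its derivatives in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the derivative of an operator satisfies Wang's Lipschitz condition with a nondecreasing $L$ average. We show that the Newton iterates, regarded as functions of the right-hand side, are bi-Lipschitz homeomorphisms on the whole ball of the inverse function theorem, and converge to the inverse function in the Lipschitz norm on every smaller concentric ball. The error bound is best possible for continuous $L$, and extends to perturbations of the operator. When the higher derivatives are also majorized, best possible bounds are obtained for the higher derivatives of the error.

*2020 Mathematics Subject Classification.* Primary 65J15; Secondary 47J07, 65H10.

Let $f$ map a ball with center $x_0$ in a real or complex Banach space $\mathbf X$ into a Banach space $\mathbf Y$. We consider Newton's method

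$$x_{n+1}=x_n-f'(x_n)^{-1}(f(x_n)-y),\qquad n=0,1,\dots,\tag{0.1}$$

for the equation

$$f(x)=y.\tag{0.2}$$

Wang [1] unified the theorems of Kantorovich [2] and Smale [3] by means of a Lipschitz condition with an $L$ average. He found the exact radius $b$ of the ball of right-hand sides on which the inverse function $f_{x_0}^{-1}$ exists, and proved in his Theorem 3.1 that (0.1) converges for each $y$ in this ball. That theorem, like the related results in [4]–[6], estimates the error for one equation at a time. It gives uniform convergence to $f_{x_0}^{-1}$, but says nothing about difference quotients or derivatives.

Under Wang's hypothesis the radius $b$ cannot be enlarged, and we improve the conclusion instead. With no further assumption, the convergence takes place in the Lipschitz norm on every smaller ball, and each iterate is injective on the closed ball of radius $b$ (Theorem 3.2). This follows from a comparison of the Newton errors of two operators (Theorem 3.1). For smoother $f$ the higher derivatives converge on the same balls, and under a majorant condition of higher order we find their exact worst-case errors (Theorem 4.1).

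The closest earlier work is the following. The idea of differentiating an iteration, and the convergence of the resulting derivatives, appear in Gilbert [7] and Griewank et al. [8]; see also [9]. Dontchev and Rockafellar [10] proved that Newton sequences near a regular solution depend on parameters in a Lipschitz way. The mesh-independence principle [11] bounds the difference between the errors for an equation and for its discretization by a multiple of the consistency error, uniformly in $n$. These results are local or presuppose convergence of the iteration. We know of none that gives the best constants, or injectivity, on the whole ball of a semilocal theorem.

## 1. The inverse function and its Newton approximations

Write $\rho(x)=\|x-x_0\|$. Let $L$ be positive and nondecreasing on $[0,r]$, and put

$$m(t)=1-\int_0^tL(u)\,du,\qquad b=\int_0^r m(t)\,dt.\tag{1.1}$$

We take $r$ so small that $m(r)\ge0$. If $m(r)=0$, then $r$ and $b$ are the numbers $r_0$ and $b$ of [1].

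Throughout, $f$ has a continuous derivative on $\overline{\mathrm B(x_0,r)}$, the inverse $f'(x_0)^{-1}$ exists, and Wang's condition holds:

$$\|f'(x_0)^{-1}(f'(x')-f'(x))\|\le\int_{\rho(x)}^{\rho(x)+\|x'-x\|}L(u)\,du\qquad\text{if }\rho(x)+\|x'-x\|\le r.\tag{1.2}$$

For $0<\beta\le b$, let $W(L,\beta)$ be the class of such operators with $\|f'(x_0)^{-1}f(x_0)\|\le\beta$. The majorizing function $h(t)=\beta-\int_0^tm(u)\,du$ has a unique zero $r_1\in(0,r]$. Its Newton sequence

$$t_0=0,\qquad t_{n+1}=t_n+h(t_n)/m(t_n)$$

increases strictly to $r_1$. We abbreviate

$$\tau_n=t_{n+1}-t_n,\qquad e_n=r_1-t_n,\qquad m_n=m(t_n),\qquad m_*=m(r_1).$$

All these are functions of $\beta$. We have $m_*>0$ unless $\beta=b$ and $m(r)=0$. When $m_*>0$, Taylor's formula gives $e_{n+1}\le L(r)e_n^2/(2m_*)$.

**Theorem 1.1** (Wang [1, Theorem 3.1 and Proposition 3.2]). *If $f\in W(L,\beta)$, then Newton's method for $f(x)=0$ is defined and converges to a zero $x^*$. With $\vartheta_n=\|x_{n+1}-x_n\|/\tau_n$,*

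$$\rho(x_n)\le t_n,\qquad \vartheta_{n+1}\le\vartheta_n^2\le1,\qquad\|x^*-x_n\|\le\vartheta_ne_n.\tag{1.3}$$

*Proof.* In [1] the number $\beta$ equals the length of the first step, so we recall why an inequality suffices. Let $F=f'(x_0)^{-1}f$. Suppose that $\rho(x_n)\le t_n$ and $\vartheta_n\le1$, as is the case for $n=0$. Then $\rho(x_{n+1})\le t_{n+1}$, so $\|F'(x_{n+1})^{-1}\|\le1/m_{n+1}$ by Banach's lemma. Also, by (1.2),

$$\|F(x_{n+1})\|\le\vartheta_n^2\int_0^{\tau_n}L(t_n+\vartheta_nu)(\tau_n-u)\,du\le\vartheta_n^2h(t_{n+1}).$$

Hence $\vartheta_{n+1}\le\vartheta_n^2$ and $F(x_n)\to0$. Summing the steps gives the rest. □

**Lemma 1.2.** *For all $n\ge0$,*

$$L(t_n)\tau_n\le m_n-m_{n+1},\qquad L(t_n)\tau_n\le\tfrac12m_n.\tag{1.4}$$

*Proof.* For $0\le u\le e_n$ we have $0\le m(t_n+u)\le m_n-L(t_n)u$. Taking $u=\tau_n$ gives the first inequality. Integration gives $m_n\tau_n=\int_{t_n}^{r_1}m(u)\,du\le m_n^2/(2L(t_n))$, which is the second. □

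We write the right-hand side of (0.2) as $y=f(x_0)+f'(x_0)v$, and put $B_\beta=\{v\in\mathbf X:\|v\|\le\beta\}$. If $v\in B_\beta$, then $f-y\in W(L,\beta)$. Thus, for $v\in B_b$, we may define

$$\Phi_n(v)=x_n,\qquad \Psi(v)=\lim_{n\to\infty}\Phi_n(v),$$

with $x_n$ given by (0.1). By [1, §1], $\Psi(v)=f_{x_0}^{-1}(y)$. Theorem 1.1 says that $\|\Psi-\Phi_n\|\le e_n$ on $B_\beta$.

## 2. Lipschitz conditions of first and higher order

Let $F=f'(x_0)^{-1}f$. Since $L$ is nondecreasing, (1.2) gives

$$\|F'(x')-F'(x)\|\le\theta\,(m(t)-m(t+d))\tag{2.1}$$

whenever $\rho(x)\le t$, $\|x'-x\|\le\theta d$, $0\le\theta\le1$ and $t+d\le r$. It also gives

$$\|F'(x')-F'(x)\|\le L(t)\|x'-x\|,\qquad x,x'\in\overline{\mathrm B(x_0,t)}.\tag{2.2}$$

Indeed, if both points lie in the open ball, divide the segment between them into pieces shorter than its distance from the boundary, and apply (1.2) to each piece. The general case follows by continuity.

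For $k\ge2$ we say that $f$ satisfies the *condition of order $k$* if the following hold. The function $L$ is of class $C^{k-1}$, the functions $L,L',\dots,L^{(k-1)}$ are nonnegative and nondecreasing, $f$ is of class $C^{k+1}$, and

$$\|f'(x_0)^{-1}f^{(j)}(x)\|\le L^{(j-2)}(\rho(x)),\qquad 2\le j\le k+1,\quad x\in\mathrm B(x_0,r).\tag{2.3}$$

Norms of higher derivatives are multilinear norms. The case $j=2$ implies (1.2). Conditions of this kind were used by Wang [12] for iterations of higher order. We need them only for the higher derivatives in Section 4 and for Section 6.

## 3. Convergence of Newton's method in the Lipschitz norm

Let $f,\tilde f\in W(L,\beta)$, with Newton sequences $x_n\to x^*$ and $\tilde x_n\to\tilde x^*$ starting from $x_0$. We measure the distance between the operators through

$$p=\tilde f'(x_0)^{-1}\tilde f-f'(x_0)^{-1}f.$$

Note that $p'(x_0)=0$. Assume that

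$$\|p(x_0)\|\le\delta,\qquad\|p'(x)\|\le\pi(\rho(x)),\tag{3.1}$$

where $\pi$ is nondecreasing on $[0,r]$ and $\pi(0)=0$. Put $\Pi(t)=\delta+\int_0^t\pi(u)\,du$, and define

$$a_0=0,\qquad a_{n+1}=\frac{\Pi(t_n)+\tau_n\bigl(\pi(t_n)+L(t_n)a_n\bigr)}{m_n}.\tag{3.2}$$

If $m_*>0$, put also

$$a_*=\frac{\Pi(r_1)}{m_*},\qquad\Lambda_{n+1}=a_*+a_{n+1}-\frac{2\Pi(t_n)}{m_n}.\tag{3.3}$$

The numbers $a_n$, $a_*$ and $\Lambda_n$ are linear in $(\delta,\pi)$. Finally, let

$$\theta_n=\max\{\|x_{n+1}-x_n\|,\ \|\tilde x_{n+1}-\tilde x_n\|\}/\tau_n.$$

By (1.3), $\theta_{n+1}\le\theta_n^2\le1$.

**Theorem 3.1.** *Let $f,\tilde f\in W(L,\beta)$ satisfy (3.1). Then*

$$\|\tilde x_n-x_n\|\le a_n,\qquad n\ge0.\tag{3.4}$$

*If $m_*>0$, then $a_n\le a_*$, and for all $n\ge n_0\ge0$,*

$$\|(\tilde x^*-\tilde x_{n+1})-(x^*-x_{n+1})\|\le\Lambda_{n+1}\,\theta_{n_0}^{2^{n-n_0}},\tag{3.5}$$

*where*

$$a_*-\frac{\Pi(t_n)}{m_n}\le\Lambda_{n+1}\le2\Bigl(a_*-\frac{\Pi(t_n)}{m_n}\Bigr).\tag{3.6}$$

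*If, in addition, $L$ and $\pi$ are continuous, then (3.4) and (3.5) are best possible in the following sense. For fixed $n$, neither right side can be multiplied by a constant less than $1$ and remain valid for all pairs of real functions with data $(\epsilon\delta,\epsilon\pi)$, $\epsilon>0$.*

By (3.6), the bound in (3.5) is of the order of the size of the perturbation multiplied by $e_n$. It therefore tends to zero quadratically in $n$.

In the next theorem $a_n$ and $\Lambda_n$ are formed with $\delta=1$ and $\pi=0$, and $\operatorname{Lip}(U;B)$ denotes the Lipschitz constant of $U$ on $B$.

**Theorem 3.2.** *Let $f$ satisfy (1.2).*

(i) *If $0<\beta\le b$ and $m_*>0$, in particular if $\beta<b$, then $\operatorname{Lip}(\Phi_n;B_\beta)\le a_n\le1/m_*$ and*

$$\operatorname{Lip}(\Psi-\Phi_{n+1};B_\beta)\le\Lambda_{n+1}=\frac1{m_*}+a_{n+1}-\frac2{m_n}.\tag{3.7}$$

*For continuous $L$ we have $a_n=dt_n/d\beta$, and the constants $a_n$ and $\Lambda_{n+1}$ are best possible.*

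(ii) *For $n\ge1$, the map $\Phi_n$ is Lipschitz on the closed ball $B_b$, maps its interior onto an open set, and satisfies*

$$\|\Phi_n(\tilde v)-\Phi_n(v)\|\ge\tfrac14\|\tilde v-v\|,\qquad v,\tilde v\in B_b.\tag{3.8}$$

(iii) *On $B_b$, $\Phi_n\to\Psi$ in the Hölder norm of every exponent $\alpha<\frac12$. If $m(r)=0$, this can fail for $\alpha=\frac12$.*

Both theorems rest on the following identity, which requires no second derivative. Write $\Delta_n=\tilde x_n-x_n$ and $F=f'(x_0)^{-1}f$.

**Proposition 3.3.** *Under the assumptions of Theorem 3.1, the operator $A_n=\int_0^1F'(x_n+\sigma\Delta_n)\,d\sigma$ satisfies $\|A_n-I\|\le1-m_n$, and*

$$A_n\Delta_{n+1}=-p(\tilde x_n)+z_n,\qquad\|z_n\|\le\theta_n\tau_n\bigl(\pi(t_n)+L(t_n)\|\Delta_n\|\bigr).\tag{3.9}$$

*Proof.* The segment from $x_n$ to $\tilde x_n$ lies in $\overline{\mathrm B(x_0,t_n)}$, which gives the bound on $A_n-I$. Let $s=x_{n+1}-x_n$ and $\tilde s=\tilde x_{n+1}-\tilde x_n$. The two Newton equations are

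$$F(x_n)+F'(x_n)s=0,\qquad F(\tilde x_n)+F'(\tilde x_n)\tilde s=-p(\tilde x_n)-p'(\tilde x_n)\tilde s.$$

Subtract them, using $F(\tilde x_n)-F(x_n)=A_n\Delta_n$ and $\Delta_{n+1}=\Delta_n+\tilde s-s$. This gives the identity in (3.9) with

$$z_n=-p'(\tilde x_n)\tilde s+(A_n-F'(\tilde x_n))\tilde s-(A_n-F'(x_n))s.$$

By (2.2), each of the two differences of operators has norm at most $\frac12L(t_n)\|\Delta_n\|$. □

*Proof of Theorem 3.1.* We have $\|A_n^{-1}\|\le1/m_n$ and $\|p(\tilde x_n)\|\le\Pi(t_n)$. So (3.4) follows from (3.9) by induction.

Let $m_*>0$. If $a_n\le a_*$, then (1.4) and the monotonicity of $\pi$ give

$$m_na_{n+1}\le\Pi(t_{n+1})+(m_n-m_{n+1})a_*\le m_*a_*+(m_n-m_*)a_*=m_na_*.$$

Thus $\Pi(t_n)/m_n\le a_{n+1}\le a_*$ for all $n$, which proves (3.6).

Put $\Delta_*=\tilde x^*-x^*$ and $A_*=\int_0^1F'(x^*+\sigma\Delta_*)\,d\sigma$. Then $A_*\Delta_*=-p(\tilde x^*)$, and so $\|\Delta_*\|\le a_*$. By (3.9),

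$$A_n(\Delta_*-\Delta_{n+1})=(A_n-A_*)\Delta_*+p(\tilde x_n)-p(\tilde x^*)-z_n.$$

By (1.3), the point $x^*+\sigma\Delta_*$ is within $\theta_ne_n$ of $x_n+\sigma\Delta_n$ for $0\le\sigma\le1$. Hence (2.1) and (3.1) yield

$$\|A_n-A_*\|\le\theta_n(m_n-m_*),\qquad\|p(\tilde x^*)-p(\tilde x_n)\|\le\theta_n(\Pi(r_1)-\Pi(t_n)).$$

Moreover, $\|z_n\|\le\theta_n(m_na_{n+1}-\Pi(t_n))$ by (3.2) and (3.4). Adding these estimates gives $m_n\|\Delta_*-\Delta_{n+1}\|\le\theta_nm_n\Lambda_{n+1}$. Since $\theta_n\le\theta_{n_0}^{2^{n-n_0}}$, we obtain (3.5).

It remains to prove that the bounds are best possible. Take $\mathbf X=\mathbf Y=\mathbf R$, $x_0=0$ and $0<\eta<1$. Consider

$$f_\epsilon(x)=x-G(x)-\eta\beta-\epsilon P(x),$$

where $G,P\in C^2[-r,r]$ satisfy

$$G(0)=G'(0)=0,\quad|G''(x)|\le\eta L(|x|),\quad P(0)=\delta,\quad|P'(x)|\le\pi(|x|).$$

For small $\epsilon>0$, both $f_0$ and $f_\epsilon$ belong to $W(L,\beta)$, and (3.1) holds with data $(\epsilon\delta,\epsilon\pi)$. Denoting by a dot the derivative with respect to $\epsilon$ at $0$, we have

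$$\dot x_{j+1}=\frac{P(x_j)+(x_{j+1}-x_j)\bigl(P'(x_j)+G''(x_j)\dot x_j\bigr)}{1-G'(x_j)},\qquad\dot x^*=\frac{P(x^*)}{1-G'(x^*)}.$$

Let $\eta\to1$, $G''\to L$ and $P'\to\pi$ uniformly on $[0,r]$. Then $x_j\to t_j$, $\dot x_j\to a_j$ and $\dot x^*\to a_*$. This settles (3.4). It also settles (3.5) for $n=0$, because $\Lambda_1=a_*-a_1$.

For $n\ge1$, alter $G''$ and $P'$ on a short interval around $x_n$, lying to the right of $x_{n-1}$, so that their values at $x_n$ change sign and the constraints above still hold. The points $x_1,\dots,x_n$ and their derivatives are unaffected. As the interval shrinks, the changes in $G$, $G'$ and $P$ tend uniformly to zero. In the limit, therefore,

$$\dot x_{n+1}\to\frac{2\Pi(t_n)}{m_n}-a_{n+1},\qquad\dot x^*-\dot x_{n+1}\to\Lambda_{n+1}.\qquad\square$$

*Proof of Theorem 3.2.* (i) Apply Theorem 3.1 to $f-y$ and $f-\tilde y$. Here $p$ is the constant $v-\tilde v$. When $\pi=0$, the extremal pairs constructed above also differ by a constant, so the bounds are best possible. For continuous $L$, differentiating the recursion for $t_n$ with respect to $\beta$ gives (3.2).

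(ii) Take $\beta=b$. By (3.4), $\Phi_n$ is Lipschitz on $B_b$. We claim that $a_n\le1/m_n$. This holds for $n=0$, and if it holds for $n$, then (1.4) gives

$$a_{n+1}\le\frac{2m_n-m_{n+1}}{m_n^2}\le\frac1{m_{n+1}}.$$

Thus $L(t_n)\tau_na_n\le\frac12$ by (1.4), and (3.9) becomes

$$\|A_n(\Phi_{n+1}(\tilde v)-\Phi_{n+1}(v))-(\tilde v-v)\|\le\tfrac12\|\tilde v-v\|.\tag{3.10}$$

Since $\|A_n\|\le2$, we get (3.8).

Let $w$ be an interior point of $B_b$, and put $A=F'(\Phi_n(w))$. Then $A_n\to A$ as $v,\tilde v\to w$. By (3.10), the map $A\Phi_{n+1}-\mathrm{id}$ has Lipschitz constant less than $1$ near $w$. The contraction principle shows that the image of $\Phi_{n+1}$ contains a neighborhood of $\Phi_{n+1}(w)$.

(iii) By (i), $\operatorname{Lip}(\Phi_n;B_\beta)\le1/m_*=r_1'(\beta)$ for $\beta<b$, and $r_1'$ is increasing. Let $v,\tilde v\in B_b$ with $d=\|\tilde v-v\|\le b$, and put $\kappa=1-d/b$. Along each of the three segments of the path $v,\ \kappa v,\ \kappa\tilde v,\ \tilde v$, the increment of $\Phi_n$ is at most

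$$\int_{b-d}^br_1'(\beta)\,d\beta=r-r_1(b-d).$$

Since $m$ is concave, $m(t)\ge1-t/r$. Hence

$$d=\int_{r_1(b-d)}^rm(t)\,dt\ge\frac{(r-r_1(b-d))^2}{2r},$$

and so $\|\Phi_n(\tilde v)-\Phi_n(v)\|\le3\sqrt{2rd}$. This remains true for $d>b$, because $b\ge r/2$. In the limit it holds for $\Psi$ as well. The increment of $\Psi-\Phi_n$ is therefore at most

$$\min\{6\sqrt{2rd},\ 2e_n(b)\}\le(6\sqrt{2r})^{2\alpha}(2e_n(b))^{1-2\alpha}d^\alpha,$$

which proves the convergence.

Finally, let $m(r)=0$ and $f(x)=x-\int_0^{|x|}L(u)(|x|-u)\,du$ on $[-r,r]$. Then $\Psi(\beta)=r_1(\beta)$. The inequality $m(t)\le L(r)(r-t)$ gives $\Psi(b)-\Psi(b-d)\ge\sqrt{2d/L(r)}$. Since $\Phi_n$ is Lipschitz, the Hölder seminorm of $\Psi-\Phi_n$ of exponent $\frac12$ is at least $\sqrt{2/L(r)}$ for every $n$. □

*Remark.* By (3.6), the exact constant in (3.7) has the order of $e_n$, whereas the uniform error of $\Phi_{n+1}$ is at most $e_{n+1}$. So under (1.2) the worst-case error in the Lipschitz norm lags by exactly one Newton step. We do not claim that the constant $\frac14$ in (3.8) is best possible.

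## 4. Convergence of the higher derivatives

In this section, primes and superscripts on $t_n$, $r_1$ and $e_n$ denote derivatives with respect to $\beta$. Under the condition of order $k$, define

$$\varepsilon_0=0,\qquad\varepsilon_{n+1}=\frac{\tau_n}{m_n}\Bigl(L(t_n)\varepsilon_n+2L^{(k-1)}(t_n)(t_n')^k\Bigr).\tag{4.1}$$

**Theorem 4.1.** *Let $k\ge2$ and $0<\beta<b$. Suppose that $f$ satisfies (1.2) and has bounded continuous derivatives up to order $k+1$ in $\mathrm B(x_0,r)$. Then*

$$\|\Psi-\Phi_n\|_{C^k(B_\beta)}=O(e_{n-k}),\qquad n\to\infty.\tag{4.2}$$

*If $f$ satisfies the condition of order $k$, then for all $n\ge0$ and $v\in B_\beta$,*

$$\|D^j(\Psi-\Phi_n)(v)\|\le e_n^{(j)}(\beta),\qquad0\le j<k,\tag{4.3}$$

$$\|D^k(\Psi-\Phi_n)(v)\|\le e_n^{(k)}(\beta)+\varepsilon_n.\tag{4.4}$$

*The bounds (4.3) and (4.4) are best possible, already for $\mathbf X=\mathbf Y=\mathbf R$.*

*Proof.* We may assume that $x_0=0$. Put $G(x)=x-f'(0)^{-1}(f(x)-f(0))$ and $H(x)=(I-G'(x))^{-1}$. Write $S_n=\Phi_{n+1}-\Phi_n$ and $E_n=\Psi-\Phi_n$. Then

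$$\Psi=v+G(\Psi),\qquad\Phi_{n+1}=v+G(\Phi_n)+G'(\Phi_n)S_n.$$

In the interior of $B_b$ the maps $\Phi_n$ are of class $C^k$. So is $\Psi$, since it is a continuous right inverse of a $C^{k+1}$ map with invertible derivative. Differentiation gives

$$\Psi'=H(\Psi),\qquad\Phi_{n+1}'=H(\Phi_n)\bigl(I+G''(\Phi_n)(S_n,\Phi_n')\bigr).\tag{4.5}$$

*Step 1: proof of (4.2).* The derivatives of $H$ up to order $k$ are bounded on $\overline{\mathrm B(0,r_1)}$. Hence those of $\Psi$ are bounded on $B_\beta$. Suppose that $1\le j\le k$ and $\|E_n\|_{C^{j-1}}=O(e_{n-j+1})$, which is true for $j=1$. Subtract the two equations in (4.5) and differentiate $j-1$ times. Apart from $H(\Phi_n)G''(\Phi_n)(S_n,D^j\Phi_n)$, the resulting expression is $O(e_{n-j+1})$. Thus, with suprema over $B_\beta$,

$$\sup\|D^jE_{n+1}\|\le O(e_{n-j+1})+O(\tau_n)\bigl(1+\sup\|D^jE_n\|\bigr).$$

Since $\tau_n\to0$, these suprema are bounded, and consequently $\|E_n\|_{C^j}=O(e_{n-j})$. Induction on $j$ proves (4.2).

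*Step 2: proof of (4.3).* Let $g(t)=\int_0^tL(u)(t-u)\,du$. For the scalar equation $t=\beta+g(t)$, the maps $\Phi_n,\Psi,S_n,E_n$ are $t_n,r_1,\tau_n,e_n$, and every identity below holds for them too. Fix $v\in B_\beta$. Write $U\prec_ju$ if

$$\|D^iU(v)\|\le u^{(i)}(\beta),\qquad0\le i\le j.$$

The formulas of Leibniz and Faà di Bruno have nonnegative coefficients. So $\prec_j$ is preserved by sums, products and integrals with nonnegative weights. For the same reason, and by (2.3), if $U\prec_ju$ and $u(\beta)<r$, then

$$G^{(i)}(U)\prec_jg^{(i)}(u)\quad(i\ge1,\ i+j\le k+1),\qquad H(U)\prec_j1/m(u)\quad(j\le k).$$

From $\|\Psi\|\le r_1$ and $\Psi'=H(\Psi)$ we obtain $\Psi\prec_kr_1$, by induction on the order. Taylor's formula gives

$$S_{n+1}=H(\Phi_{n+1})\int_0^1(1-\sigma)G''(\Phi_n+\sigma S_n)S_n^2\,d\sigma,$$

$$E_{n+1}=H(\Phi_n)\int_0^1(1-\sigma)G''(\Phi_n+\sigma E_n)E_n^2\,d\sigma.$$

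Starting from $\Phi_0=0$, $S_0=v$ and $E_0=\Psi$, induction on $n$ yields

$$\Phi_n\prec_{k-1}t_n,\qquad S_n\prec_{k-1}\tau_n,\qquad E_n\prec_{k-1}e_n.\tag{4.6}$$

This proves (4.3).

*Step 3: proof of (4.4).* The argument of Step 2 would require $G^{(k+2)}$, so we proceed differently. Fix $n$, and for $0\le i\le k$ put

$$V_i=G^{(i)}(\Psi)-G^{(i)}(\Phi_n),\qquad W_i=V_i-G^{(i+1)}(\Phi_n)S_n.$$

Let $\hat V_i$ and $\hat W_i$ be their scalar counterparts. Then $W_0=E_{n+1}$, and direct differentiation shows that

$$W_i'=W_{i+1}\Phi_n'+V_{i+1}E_n'+G^{(i+1)}(\Phi_n)E_{n+1}',\qquad0\le i<k.\tag{4.7}$$

We also have

$$V_i=\int_0^1G^{(i+1)}(\Phi_n+\sigma E_n)E_n\,d\sigma,$$

$$W_i=\int_0^1(1-\sigma)G^{(i+2)}(\Phi_n+\sigma E_n)E_n^2\,d\sigma+G^{(i+1)}(\Phi_n)E_{n+1}\qquad(i<k).$$

By (4.6), therefore,

$$V_i\prec_{k-i}\hat V_i\quad(1\le i\le k),\qquad W_i\prec_{k-1-i}\hat W_i\quad(1\le i<k).\tag{4.8}$$

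Put $c=2L^{(k-1)}(t_n)\tau_n$. We claim that

$$\|D^{k-i}W_i\|\le\hat W_i^{(k-i)}+c\,(t_n')^{k-i},\qquad1\le i\le k.\tag{4.9}$$

For $i=k$ this follows from $\|W_k\|\le\hat V_k+c/2=\hat W_k+c$. For $1\le i<k$, differentiate (4.7) $k-i-1$ times. By (4.6) and (4.8), every term is bounded by its scalar counterpart, except for $(D^{k-i-1}W_{i+1})\Phi_n'$. Applying (4.9) with $i+1$ to that term proves the claim by downward induction.

Now differentiate (4.7), with $i=0$, a total of $k-1$ times. The terms not covered by (4.6) and (4.8) are

$$(D^{k-1}W_1)\Phi_n',\qquad G'(\Phi_n)D^kE_{n+1},\qquad W_1D^k\Phi_n+V_1D^kE_n.$$

The last expression equals $W_1D^k\Psi+G''(\Phi_n)(S_n,D^kE_n)$, and $\|W_1D^k\Psi\|\le\hat W_1r_1^{(k)}$. Suppose that (4.4) holds for $n$. Move $G'(\Phi_n)D^kE_{n+1}$ to the left side, use (4.9), and compare with the scalar identity. We get

$$m_n\|D^kE_{n+1}\|\le m_ne_{n+1}^{(k)}+L(t_n)\tau_n\varepsilon_n+c\,(t_n')^k.$$

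By (4.1), this is (4.4) for $n+1$. The case $n=0$ is contained in $\Psi\prec_kr_1$.

*Step 4: the bounds are best possible.* Let $\chi$ be continuous on $[-r,r]$ with $|\chi|\le1$. Define a real function $G$ by

$$G^{(k+1)}(x)=\chi(x)L^{(k-1)}(|x|),\qquad G^{(i)}(0)=g^{(i)}(0)\quad(0\le i\le k).$$

Then $f(x)=x-G(x)$ satisfies the condition of order $k$. For $\chi=1$ and $v=\beta$, equality holds in (4.3).

For (4.4), start from $\chi=1$. Successively for $j=1,\dots,n-1$, alter $\chi$ on a short interval around $\Phi_j(\beta)$, lying to the right of $\Phi_{j-1}(\beta)$, so that $\chi(\Phi_j(\beta))=-1$. This alteration does not move $\Phi_1(\beta),\dots,\Phi_j(\beta)$. As the intervals shrink, $G\to g$ in $C^k[0,r]$. By (4.5),

$$D^k\Phi_{j+1}=H(\Phi_j)S_j\bigl(G^{(k+1)}(\Phi_j)(\Phi_j')^k+G''(\Phi_j)D^k\Phi_j\bigr)+\cdots,$$

where the omitted terms involve only derivatives of $G$ of order at most $k$, and derivatives of the iterates of order less than $k$. The omitted terms thus converge to their scalar counterparts. Since $\Phi_0'=0$, comparison with (4.1) gives $D^k\Phi_j(\beta)\to t_j^{(k)}-\varepsilon_j$ for $j\le n$. Also $D^k\Psi(\beta)\to r_1^{(k)}$. Hence $D^kE_n(\beta)\to e_n^{(k)}+\varepsilon_n$. □

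*Remark.* In (4.2) the size of the higher derivatives affects only the implied constant. The ball of convergence is determined by (1.2) alone.

## 5. The premise of Kantorovich type

Let $L$ be constant and $L\beta<\frac12$. Define $\xi>0$ and $q$ by

$$\tanh\xi=\sqrt{1-2L\beta},\qquad q=e^{-2\xi}.$$

Then $q$ is the usual ratio of the two zeros of $h$. We have $m_*=\tanh\xi$ and $m_{n+1}=(m_n+m_*^2/m_n)/2$. Hence $m_n=\tanh\xi\,\coth2^n\xi$, which is the closed form of Gragg and Tapia [13]. Differentiating $t_n=(1-m_n)/L$ with respect to $\beta$ gives

$$a_n=\coth\xi\,\coth2^n\xi-\frac{2^n\cosh^2\xi}{\sinh^22^n\xi}.\tag{5.1}$$

Theorem 3.2(i) and (3.6) now read as follows.

**Theorem 5.1.** *Let $L\beta<\frac12$, and let $f'(x_0)^{-1}f'$ have Lipschitz constant $L$ on $\overline{\mathrm B(x_0,r_1)}$, where $r_1=(1-\sqrt{1-2L\beta})/L$. Then, for $n\ge1$, the best possible bound for $\operatorname{Lip}(\Phi_n;B_\beta)$ is (5.1), and that for $\operatorname{Lip}(\Psi-\Phi_n;B_\beta)$ is*

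$$\Lambda_n=a_n+\coth\xi\,(1-2\tanh2^{n-1}\xi)\le\frac{4\,q^{2^{n-1}}}{\sqrt{1-2L\beta}\,(1+q^{2^{n-1}})}.\tag{5.2}$$

*The ratio of the two sides of this inequality tends to $1$ as $n\to\infty$.*

## 6. The premise of Smale type

Let $f$ be given on $\mathrm B(x_0,1/\gamma)$ by its Taylor series at $x_0$, with

$$\|f'(x_0)^{-1}f^{(j)}(x_0)\|\le j!\,\gamma^{j-1},\qquad j\ge2.\tag{6.1}$$

Termwise differentiation shows that the condition of order $k$ holds for every $k$, with

$$L(u)=\frac{2\gamma}{(1-\gamma u)^3},\qquad r=\frac{1-1/\sqrt2}{\gamma},\qquad b=\frac{3-2\sqrt2}{\gamma}.$$

So (4.3) applies in every order, and the correction $\varepsilon_n$ is not needed.

**Corollary 6.1.** *Assume (6.1) and $0<\beta\gamma<3-2\sqrt2$. Then, for all $j,n\ge0$,*

$$\sup_{B_\beta}\|D^j(\Psi-\Phi_n)\|\le\frac{d^j}{d\beta^j}(r_1-t_n).$$

*Equality holds for $f(x)=x-\gamma x^2/(1-\gamma x)$ and $x_0=0$.*

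Closed forms for $r_1$ and $t_n$ are given in [1, (5.4)–(5.7)]. This analytic case is close to the known positivity of the coefficients of Newton iterates for power series; see [14]. Sections 3 and 4 require only finite smoothness, where no such expansion is available.

## 7. Application to convergence in stronger norms

Theorem 3.2 also gives more information about a single equation.

**Corollary 7.1.** *Let $\mathbf X=\mathbf Y$, let $f$ satisfy (1.2), and let $0<\beta<b$. Let $T$ be a surjective linear isometry with $Tx_0=x_0$ and $f\circ T=T\circ f$. Then, for $v\in B_\beta$ and $n\ge1$,*

$$\|(T-I)(\Psi(v)-\Phi_n(v))\|\le\Lambda_n\|(T-I)v\|,$$

*where $\Lambda_n$ is given by (3.7).*

*Proof.* We have $f'(Tx)T=Tf'(x)$ and $Tf(x_0)=f(x_0)$. Hence $\Phi_n(Tv)=T\Phi_n(v)$, and likewise for $\Psi$. Apply (3.7) to $v$ and $Tv$. □

**Example.** In the space of real continuous periodic functions with the maximum norm, consider

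$$x-\mu*\varphi(x)=y,\qquad x_0=0.$$

Here $\mu$ is a signed measure of total variation at most $1$, $\varphi(0)=\varphi'(0)=0$, and $\varphi'$ has Lipschitz constant $L$. Suppose that $\beta=\|y\|_\infty$ satisfies $0<2L\beta<1$. Letting $T$ run through the translations, we find that the moduli of continuity satisfy

$$\omega(x^*-x_n;\sigma)\le\Lambda_n\,\omega(y;\sigma),\qquad\sigma>0,$$

with $\Lambda_n$ as in (5.2). Thus the criterion in the maximum norm alone gives convergence in every Hölder or Lipschitz norm in which $y$ is finite, however large that norm of $y$ may be.
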